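# Online Bandits with Offline Data under General Drift: A Combinatorial Characterization

Claude

*Autonomous unpublished manuscript*

## Abstract

A historical dataset helps a multi-armed bandit learner only when something is known about how the environment has drifted since the data were collected. Existing guarantees treat particular forms of this knowledge, such as a bias bound for each arm. We let the drift lie in any known bounded set that is closed under shrinking. The set may be non-convex and asymmetric.

We show that one combinatorial parameter of the set, its *upward star number*, governs the minimax regret. Let $s$ be this number at the relevant scale, and let $\tau_*$ measure the amount of offline data. Up to logarithmic factors, the regret over $T$ rounds lies between $\sqrt{sT}+T/\sqrt{\tau_*}$ and $\sqrt s$ times this quantity. No covering number appears. The lower end is the true rate for every convex drift set, while for non-convex sets the factor $\sqrt s$ can be necessary on either term. Our policy PROBE-UCB attains the upper bound, whereas optimistic policies can incur linear regret even when $s$ is constant. Finally, we give a combinatorial dimension that characterizes learnability on infinite arm sets. No such dimension exists for ordinary structured bandits.

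## 1 Introduction

A retailer entering a new market often holds sales records from an old one, and has some idea of how the two markets differ. The change in revenue might be small at every price. It might instead be large but monotone in the price, or confined to a few products that have lost their appeal. Some of these beliefs should make the old records valuable, and others should not.

Cheung and Lyu [5] study the first kind of belief. They show that offline data cannot improve on the vanilla UCB policy without auxiliary information. Given a bound on the bias of each arm, their policy MIN-UCB is nearly minimax optimal. They ask what happens under other metrics on the drift.

We address this question for all bounded constraints on the drift of the means that are closed under shrinking. The decision maker (DM) knows a set $\mathcal D$ that contains $\mu^{\rm on}-\mu^{\rm off}$, the difference between the online and offline mean vectors. As in [5], the offline means are unrestricted.

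### 1.1 Research Intuitions and Main Contributions

Suppose that $\mathcal D$ allows any one of $n$ arms to gain $\epsilon$ while the other $n-1$ barely move. The offline means may leave exactly these arms tied for first place. The DM then has to test them one by one, however large the dataset is. We call this configuration a *star*, and write $\mathrm{star}(\epsilon)$ for its largest size. This suggests the following question:

> *(Q) Are stars the only obstacle to using offline data?*

Up to a square, they are. Let $R^*$ be the minimax regret with $K$ arms, and let $\tau_*$ be the optimum of the linear program of [5]. Put

$$s(\epsilon)=1+\mathrm{star}(\epsilon),\qquad \Gamma(\epsilon)=\sqrt{s(\epsilon)T}+T/\sqrt{\tau_*}.$$

Our main result is that, for every drift set and all offline sample sizes,

$$c\inf_{\epsilon>0}\big\{\epsilon T+\Gamma(\epsilon)\big\}\ \le\ R^*+\sqrt T\ \le\ C\log^2(KT)\inf_{\epsilon>0}\big\{\epsilon T+\sqrt{s(\epsilon)}\,\Gamma(\epsilon)\big\}.\tag{1}$$

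**Impossibility Results.** Section 3 proves the left side of (1). It also shows that the principle behind MIN-UCB, pulling the arm with the largest upper confidence bound, can fail completely when stars are small.

**A Policy for Every Drift Set.** Section 4 proves the right side of (1) with the policy PROBE-UCB. It measures a small random set of promising arms very accurately. This halves the number of promising arms in expectation, however rich $\mathcal D$ is.

**Tightness.** The factor $\sqrt s$ cannot be removed from either term of $\Gamma$, even with polynomially many arms (Theorem 8). For convex $\mathcal D$, it can be removed from both (Theorem 9).

**Generalization to Infinite Arm Sets.** Section 5 replaces $\log K$ by a second combinatorial quantity, which is also necessary. The resulting dimension characterizes learnability, and determines the required horizon up to a polynomial.

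### 1.2 Key Insights and Managerial Implications

First, structure that makes the drift easy to estimate can be useless for decisions. Knowing that only one arm has changed still permits a star of size $K$. Knowing that at most $k$ arms have become *worse*, and none better, limits stars to size $k$.

Second, the shape of $\mathcal D$ affects how much offline data is worth collecting. For convex sets, offline accuracy of order $\epsilon$ supports average regret of order $\epsilon$. For non-convex sets, accuracy $\epsilon/\sqrt s$ can be necessary, and it is always enough up to logarithms.

### 1.3 Related Works

**Online Learning with Offline Data.** The per-arm model of [5] has been extended to adaptively collected data [20] and to Thompson sampling [18]. Linear models are studied without drift in [3, 23] and with directional bias in [12]. Each of these works fixes one structure.

**Structured Bandits.** Russo and Van Roy [21] bound regret by the eluder dimension together with a log covering number. The star number comes from active learning [15]. A real-valued, two-sided version is defined in [11] and compared with the eluder dimension in [19].

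The closest upper bound is due to Foster et al. [9]. They bound the decision-estimation coefficient by the square of the two-sided star number, and their regret bound carries an additional estimation term. Our parameter is one-sided and can be far smaller. Our general bound has no estimation term, and Theorem 9 removes the square when such a term is allowed. For convex classes, the decision-estimation coefficient is already known to be nearly sharp [10]. There, our contribution is a combinatorial formula that includes finite offline data.

**Bandit Learnability.** Learnability of a fixed reward class can be undecidable [16], and no combinatorial dimension characterizes it [1]. With noise, it is characterized by a fractional covering number, with an exponential gap between the upper and lower bounds [4, 13]. See [14] for the adversarial case. One obstacle is that a single extra arm can make a hard class easy. Unrestricted offline means remove this obstacle, since the extra arm may be too costly to pull.

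**Techniques.** Our halving argument adapts the random sampling method of Clarkson [6] and the use of stars in [15]. Accuracy of order $\epsilon/\sqrt{\text{dimension}}$ appears for the eluder dimension in [7]. Theorem 8 uses moment matching with Hermite polynomials, as in [2]. Theorem 9 combines the information-theoretic analysis of Thompson sampling [22] with minimax duality, as in [17].

### 1.4 Notation

The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $L=\log(KT)$ and $x_+=\max\{x,0\}$. The vector $e_a$ is the $a$-th unit vector.

## 2 Model: Bandits with Offline Data and a Drift Set

The arm set is $\mathcal A=\{1,\dots,K\}$ with $K\ge2$. The horizon $T\ge2$ is known, and we allow $K>T$.

In the warm-start phase, the DM receives $T_S(a)\ge1$ samples from $\mathcal N(\mu^{\rm off}(a),1)$ for each arm $a$. In online round $t$, the DM pulls an arm $A_t$ and receives a sample from $\mathcal N(\mu^{\rm on}(A_t),1)$. All noise terms are independent, and policies may randomize.

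Write $\mu=\mu^{\rm on}$, $\mu_*=\max_a\mu(a)$ and $\Delta(a)=\mu_*-\mu(a)$. The regret of a policy is $\mathbb E\sum_t\Delta(A_t)$. The optimum $\tau_*$ of the linear program in [5] is the solution of

$$\sum_a(\tau_*-T_S(a))_+=T.\tag{2}$$

We also allow the offline means to be known exactly. In that case $T_S(a)=\tau_*=\infty$.

### 2.1 Auxiliary Input: The Drift Set and Its Star Number

A *drift set* is a nonempty set $\mathcal D\subseteq[-1,1]^K$ such that $\theta f\in\mathcal D$ whenever $f\in\mathcal D$ and $\theta\in[0,1]$. The DM knows $\mathcal D$. An instance consists of any $\mu^{\rm off}\in\mathbb R^K$ and any drift $f=\mu^{\rm on}-\mu^{\rm off}\in\mathcal D$. We denote the minimax regret over these instances by $R^*$.

**Definition.** A set $A\subseteq\mathcal A$ is an *$\epsilon$-star* if there are $f_0\in\mathcal D$ and $f_a\in\mathcal D$, $a\in A$, such that for every $a\in A$,

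$$f_a(a)-f_0(a)\ge\epsilon,\qquad \sum_{b\in A}\big(f_a(b)-f_0(b)\big)^2\le4\epsilon^2.\tag{3}$$

The *upward star number* $\mathrm{star}(\epsilon)$ is the largest size of an $\epsilon$-star.

We call $f_0$ the centre and write $h_a=f_a-f_0$. Every subset of a star is a star. Shrinking all the functions shows that $\mathrm{star}(\epsilon)$ is non-increasing in $\epsilon$.

### 2.2 Application: Pricing and Product Selection

Think of the arms as prices or products, and let $\epsilon\le1$.

- **Bias bounds.** If $|f(a)|\le V(a)\le 1$ is the only constraint, then $\mathrm{star}(\epsilon)=|\{a:2V(a)\ge\epsilon\}|$.
- **Drift linear in $d$ features.** For a star of size $n$, the matrix $(h_a(b))$ has rank at most $d$, trace at least $n\epsilon$, and squared Frobenius norm at most $4n\epsilon^2$. Hence $\mathrm{star}(\epsilon)\le4d$.
- **Drift non-decreasing in the price.** The centre must rise by $\epsilon/2$ across any 17 consecutive arms of a star. A staircase gives a matching example, so $\mathrm{star}(\epsilon)=\Theta(\min\{K,1/\epsilon\})$.
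- **At most $k$ products deteriorate and none improves.** Every arm of a star has $f_0(a)<0$, so $\mathrm{star}(\epsilon)\le k$. The two-sided star number and the eluder dimension are of order $K$.
- **Sparse or low-rank drift.** If $\mathcal D$ contains all unit vectors, then $\mathrm{star}(\epsilon)=K$.

## 3 Impossibility Results

**Theorem 1.** For every drift set, $R^*\ge cT/\sqrt{\tau_*}$. If $\mathrm{star}(\epsilon)\ge256$, then even with known offline means,

$$R^*\ge\tfrac1{32}\min\big\{\epsilon T,\sqrt{\mathrm{star}(\epsilon)\,T}\big\}.$$

This gives the left side of (1). Indeed, $\phi=\sup_\epsilon\min\{\epsilon T,\sqrt{s(\epsilon)T}\}$ is at most $C(R^*+\sqrt T)$. At $\epsilon=2\phi/T$ we have $\epsilon T+\sqrt{s(\epsilon)T}\le3\phi$.

The next result explains why a new policy is needed. Suppose the offline means are known. Call a policy *optimistic* if it maintains sets $\mathcal C_t\subseteq\mathcal D$ with $\Pr(f\notin\mathcal C_t)\le1/(2T)$ for every $t$ and every true drift $f$, and pulls a maximizer of $\mu^{\rm off}(a)+\sup_{h\in\mathcal C_t}h(a)$.

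**Proposition 2.** There is a drift set on $K=T+1$ arms with $\mathrm{star}(\epsilon)\le8$ for all $\epsilon$, on which every optimistic policy has worst-case regret at least $T/4$.

By (1), the minimax regret for this set is $O(\sqrt T\log^2T)$.

### 3.1 Proof for Theorem 1

Theorem 5 of [5], with bias bound zero, states that every policy has regret at least $c\min\{\sqrt{KT},T/\sqrt{\tau_*}\}$ on some Gaussian instance with $\mu^{\rm on}=\mu^{\rm off}$. Since $0\in\mathcal D$ and $\tau_*\ge T/K$, the first claim follows.

For the second, take an $\epsilon$-star $A$ of size $n=\mathrm{star}(\epsilon)$. Shrink it to a $\delta$-star, where $\delta=\min\{\epsilon,\sqrt{n/T}/8\}$. By (3), the set

$$B=\Big\{b\in A:\sum_{a\in A}h_a(b)^2\le8\delta^2\Big\}$$

has at least $n/2$ elements.

Set $\mu^{\rm off}=-f_0$ on $B$ and $\mu^{\rm off}=-4T-3$ elsewhere. One pull outside $B$ costs at least $4T$, while all pulls inside $B$ together cost at most $4T$. We may therefore assume that the policy stays in $B$.

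Let $P_0$ and $P_a$ be the laws of the data under the drifts $f_0$ and $f_a$. On $B$, the online means are then $0$ and $h_a$, respectively. Put $X_a=\sum_th_a(A_t)^2$. Since $\sum_{a\in B}X_a\le8\delta^2T$, some $a\in B$ satisfies

$$\mathbb E_0X_a\le16\delta^2T/n\le1/4.$$

The chain rule gives $\mathrm{KL}(P_0,P_a)=\mathbb E_0X_a/2\le1/8$. By Markov's and Pinsker's inequalities, $X_a\le64\delta^2T/n$ with $P_a$-probability at least $1/2$. On that event,

$$\sum_th_a(A_t)\le\sqrt{TX_a}\le\delta T/2.$$

Since $h_a(a)\ge\delta$, the regret under $f_a$ is at least $\delta T/4$. ∎

### 3.2 Proof for Proposition 2

Let $f^{(i)}(a)=\mathbf 1\{a\ge i\}$ and $\mathcal D=\{\theta f^{(i)}:\theta\in[0,1],\ i\le K\}$. Consider a star whose centre has threshold $i_0$. If $a<i_0$ is in the star, then $h_a$ is constant on $[a,i_0)$. If $a\ge i_0$ is in the star, then $h_a$ is constant on $[a,K]$. By (3), such an interval holds at most four arms of the star. So the star has at most eight arms.

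Let $\mu^{\rm off}(a)=-a/(2K)$, and let the true drift be $f^{(K)}$. Let $E_t$ be the event that $t$ is the first round with $A_t>t$. On $E_t$ we have $f^{(t)}\notin\mathcal C_t$, since otherwise arm $t$ has a larger index than every later arm.

The drifts $f^{(K)}$ and $f^{(t)}$ agree on all arms below $t$, so $E_t$ has the same probability under both. That probability is at most $1/(2T)$. Hence, with probability at least $1/2$, arm $K$ is never pulled. Every other arm has gap at least $1/2$. ∎

## 4 PROBE-UCB: Using Offline Data with Any Drift Set

Let $\mathrm{rad}(n)=\sqrt{8L/n}$. Let $\hat X(a)$ be the offline average of arm $a$. Let $N(a)$ and $\hat R(a)$ be its current number of pulls and its online average. The plausible drifts are

$$\mathcal C=\Big\{h\in\mathcal D:\ |h(b)-\hat R(b)+\hat X(b)|\le\mathrm{rad}(N(b))+\mathrm{rad}(T_S(b))\text{ whenever }N(b)\ge1\Big\}.$$

As in MIN-UCB, the index is the smaller of an online bound and a warm-start bound. Precisely, $U(a)$ is the smallest value so far of

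$$\min\Big\{\hat R(a)+\mathrm{rad}(N(a)),\ \ \hat X(a)+\mathrm{rad}(T_S(a))+\sup_{h\in\mathcal C}h(a)\Big\}.$$

Let $\ell$ be the largest value so far, over all arms, of the lower bounds

$$\hat X(a)-\mathrm{rad}(1)-1\qquad\text{and}\qquad\hat R(a)-\mathrm{rad}(N(a)).$$

The *incumbent* is the arm that produced $\ell$. Expressions involving $\hat R(a)$ are omitted while $N(a)=0$. All quantities are updated after every pull.

> **Algorithm 1: Policy PROBE-UCB** (stopped after $T$ pulls)
>
> 1. **Input:** an accuracy $\epsilon\in[1/T,\sqrt L]$ and an integer $s>\mathrm{star}(\epsilon/4)$.
> 2. Set $\kappa=1/(72\sqrt s)$ and $m=\lceil100sL^2\rceil$. Call arm $a$ *scarce* if $\mathrm{rad}(T_S(a))>\kappa\epsilon$.
> 3. Let $j$ be the least integer with $2^j\epsilon\ge1+\mathrm{rad}(1)$. For $\gamma=2^j\epsilon,2^{j-1}\epsilon,\dots,\epsilon$, run one phase as follows.
>    - Call $a$ *open* if $U(a)>\ell+\gamma$. To *probe* $a$ is to pull it until $N(a)\ge1$ and $\mathrm{rad}(N(a))\le\kappa\max\{\gamma,\ell-\hat R(a)\}$.
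>    - Probe every open scarce arm.
>    - While some arm is open, draw a batch of $m$ open arms independently and uniformly, and probe all of them.
> 4. Pull the incumbent in all remaining rounds.

A probe measures an arm about $\sqrt s$ times more accurately than is needed to judge that arm. The extra accuracy serves to rule out arms that were never pulled.

### 4.1 Instance-Independent and Instance-Dependent Regret Bounds

**Theorem 3.** Let $k_0$ be the number of scarce arms. On every instance, the regret of PROBE-UCB is at most

$$\epsilon T+C\,\frac{s^2L^4+k_0sL}{\epsilon}.$$

If the smallest positive gap $\Delta_{\min}$ exceeds $\epsilon$, the regret is also at most

$$C\,\frac{s^2L^5+k_0sL^2}{\Delta_{\min}}+C\sqrt L.$$

Only the star number at scale $\epsilon/4$ enters these bounds. The set $\mathcal D$ can be arbitrarily complex at finer scales.

**Corollary 4.** For every $\epsilon_0>0$, with $s=s(\epsilon_0)$,

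$$R^*\le C\Big(\epsilon_0T+L^2s\sqrt T+T\sqrt{sL/\tau_*}\Big).$$

*Proof.* Take $\epsilon=4\epsilon_0+sL^2/\sqrt T+288\sqrt{sL/\tau_*}$. If $\epsilon>\sqrt L$, then always pulling a maximizer of $\hat X$ has regret at most $C\sqrt L\,T\le C\epsilon T$. Otherwise run PROBE-UCB. Every scarce arm has $T_S(a)<\tau_*/2$, so (2) gives $k_0\le2T/\tau_*$. The first bound of Theorem 3 is then at most $C\epsilon T$. ∎

This proves the right side of (1).

### 4.2 Proof for Theorem 3

We start with the only step that involves stars. Fix the true drift $f$ and a number $u\ge\epsilon/4$. Consider a finite list of arms, with repetitions allowed. Call a position in the list *$u$-raisable* if some $h\in\mathcal D$ exceeds $f$ by more than $u$ there, and is within $u/\sqrt s$ of $f$ at all other positions.

**Lemma 5.** Every list has at most $7L(s-1)$ $u$-raisable positions.

*Proof.* A repeated arm is not raisable, so the raisable positions hold distinct arms. Choose a witness $f_a$ for each of them, and put $h_a=f_a-f$.

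Group these arms by the integer $k\ge0$ for which $x^2<h_a(a)^2\le2x^2$, where $x=2^{k/2}u$. Since $h_a(a)\le2$ and $u\ge1/(4T)$, there are at most $7L$ groups.

Suppose that a group contains $s$ arms. On these arms, each $h_a$ has sum of squares at most $2x^2+u^2\le4x^2$. They form an $x$-star with centre $f$. This contradicts $s>\mathrm{star}(\epsilon/4)\ge\mathrm{star}(x)$. ∎

**The good event.** Generate $T$ online rewards for each arm in advance. Consider the offline averages and the averages of all initial segments of the online rewards. Let $Z$ be the maximum, over these averages, of the absolute error times the square root of the sample size. The event $G=\{Z\le\sqrt{8L}\}$ satisfies $\Pr(G^c)\le4KTe^{-4L}\le T^{-2}$. Also $\mathbb EZ^2\le CL$.

An arm that is ever open, or is ever the incumbent, has $\hat X(a)\ge\max_b\hat X(b)-2-2\,\mathrm{rad}(1)$. Its gap therefore satisfies

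$$\Delta(a)\le4+2\,\mathrm{rad}(1)+2Z.\tag{4}$$

By Cauchy–Schwarz, $G^c$ contributes at most $C\sqrt L$ to the regret.

From now on, condition on data for which $G$ holds, so that only the batches are random. At all times, $f\in\mathcal C$ and $U\ge\mu$, and the incumbent has mean at least $\ell$. Throughout the phase with parameter $\gamma$,

$$\mu_*-2\gamma\le\ell\le\mu_*.\tag{5}$$

For the first phase, (5) follows from the initial value of $\ell$. Each phase ends with $\mu_*\le\max_aU(a)\le\ell+\gamma$, which gives (5) for the next phase.

**Lemma 6.** Let $d_a=\max\{\gamma,\Delta(a)\}$. A probe of $a$ incurs regret at most $CsL/d_a$. After it, $\mathrm{rad}(N(a))\le2\kappa d_a$, and $a$ is not open for the rest of the phase.

*Proof.* Write $r=\mathrm{rad}(N(a))$. By (5),

$$\Delta(a)-2\gamma-r\le\ell-\hat R(a)\le\Delta(a)+r.$$

When the probe ends, $r\le\kappa(d_a+r)$, and hence $r\le2\kappa d_a$.

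Conversely, the stopping condition holds once $r\le\kappa d_a/4$. If $\Delta(a)\le4\gamma$, this is because $r\le\kappa\gamma$. Otherwise it is because $\ell-\hat R(a)\ge\Delta(a)/4$. So the probe uses at most $\lceil128L/(\kappa d_a)^2\rceil$ pulls. Since $d_a\le C\sqrt L$, the regret bound follows.

Finally, $U(a)\le\hat R(a)+r$ and $\ell\ge\hat R(a)-r$. If $r\le\kappa\gamma$, then $U(a)\le\ell+\gamma$. If $r\le\kappa(\ell-\hat R(a))$, then $U(a)\le\ell$. The arm stays closed because $U$ only decreases and $\ell$ only increases. ∎

**Lemma 7.** Each batch at least halves the number of open arms in conditional expectation. Here the number is counted as zero once the horizon has ended.

*Proof.* By Lemma 6, no open arm is scarce when a batch is drawn. Put an open arm in class $0$ if $\Delta(a)\le4\gamma$, and in class $i\ge1$ if $2^{i+1}\gamma<\Delta(a)\le2^{i+2}\gamma$. By (4), there are at most $7L$ classes. Set $u_i=2^i\gamma/4$.

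Let $b_1,\dots,b_m$ be the batch, and let $b_0$ be one more independent uniform open arm. Split the list $b_0,\dots,b_m$ into sublists by class. Mark each position of class $i$ that is $u_i$-raisable in its sublist. Also mark a position of class $0$ if its mean strictly exceeds all the others in that sublist.

By Lemma 5, at most $49L^2(s-1)+1\le m/2$ positions are marked. The marking treats positions symmetrically, so $b_0$ is marked with probability at most $1/2$. It remains to show that an unmarked $b_0$ is closed after a completed batch.

Let $i$ be the class of $b_0$. Each probed arm $b$ of class $i$ has $d_b\le16u_i$. Hence $\mathrm{rad}(N(b))\le32\kappa u_i$. Also $\mathrm{rad}(T_S(b))\le\kappa\epsilon\le4\kappa u_i$. So every $h\in\mathcal C$ satisfies

$$|h(b)-f(b)|\le72\kappa u_i=u_i/\sqrt s$$

at all these arms. Since $b_0$ is not raisable, every such $h$ has $h(b_0)\le f(b_0)+u_i$. Therefore

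$$U(b_0)\le\mu(b_0)+u_i+2\,\mathrm{rad}(T_S(b_0))\le\mu(b_0)+2u_i.$$

**Case 1: $i\ge1$.** By (5), $\mu(b_0)<\ell+2\gamma-8u_i$. Since $u_i\ge\gamma/2$, we get $U(b_0)<\ell$.

**Case 2: $i=0$.** Some probed arm $b$ of class $0$ has $\mu(b)\ge\mu(b_0)$. Also $\ell\ge\mu(b)-2\,\mathrm{rad}(N(b))\ge\mu(b)-u_0$. Thus $U(b_0)\le\ell+3u_0\le\ell+\gamma$. ∎

**Completing the proof.** By Lemma 7, the expected number of batches in a phase is at most $\sum_{k\ge0}\min\{1,K2^{-k}\}\le CL$. So a phase has at most $k_0+CsL^3$ probes in expectation. Each costs at most $CsL/\gamma$, and $\sum_\gamma1/\gamma\le2/\epsilon$. The final incumbent has gap at most $\epsilon$. This proves the first bound.

If $\Delta_{\min}>\epsilon$, the final incumbent is optimal. Each probe costs at most $CsL/\Delta_{\min}$, and there are at most $CL$ phases. This proves the second bound. ∎

### 4.3 Tightness of Both Sides

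The factor $\sqrt s$ in (1) comes from the extra accuracy of the probes. That accuracy can be unavoidable, both online and offline.

**Theorem 8.** Let $d$ be a sufficiently large integer, and let $T\ge d^3$.

(a) There is a drift set on $K=d^2$ arms with $\mathrm{star}(\epsilon)\le Cd\log d$ for all $\epsilon$, for which $R^*\ge c\,d\sqrt T$ even with known offline means.

(b) There are a drift set on $K=d^3$ arms and sample sizes with $\tau_*=\Theta(T/(d^2\log d))$ such that $\mathrm{star}(\epsilon)\le Cd$ for some $\epsilon\le Cd\log d/\sqrt T$, and $R^*\ge c\,d^{3/2}\sqrt T$.

Theorem 8 is proved in Appendix A. Part (a) matches the term $s\sqrt T$ of Corollary 4, up to logarithms. In part (b), the terms $\epsilon T$, $s\sqrt T$ and $T/\sqrt{\tau_*}$ are all $O(d\sqrt T\log d)$. Only $T\sqrt{s/\tau_*}$ can account for the regret.

Such examples cannot be built from a few convex sets.

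**Theorem 9.** If $\mathcal D$ is a union of $J$ convex sets, then for every $\epsilon>0$,

$$R^*\le\epsilon T+C\Big(1+L\sqrt{\mathrm{star}(\epsilon)\,T\log(KJ)}+T\sqrt{L/\tau_*}\Big).$$

Theorem 9 is proved in Appendix B. The proof uses duality and does not give an explicit policy.

For convex $\mathcal D$, the left side of (1) is therefore tight up to logarithms. For a common bias bound, this recovers the minimax rate of [5]. For monotone drift, it gives the rate $\min\{\sqrt{KT},T^{2/3}\}+T/\sqrt{\tau_*}$ for $R^*+\sqrt T$.

## 5 Generalization to Infinite Arm Sets

Now let $\mathcal A$ be any set, and let $\mathcal D\subseteq[-1,1]^{\mathcal A}$ be closed under shrinking. Suppose that the offline means are known. Let $\bar R_T$ be the supremum of $R^*$ over all restrictions of $\mathcal D$ to finitely many arms. Let $H(\epsilon)$ be the least $T\ge2$ with $\bar R_T\le\epsilon T$, or infinity if there is none.

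Define the *coarse star number* $\mathrm{cstar}(\epsilon)$ as the supremum of $|A|$ over finite sets $A$ for which there are $f_a\in\mathcal D$, $a\in A$, with

$$f_a(a)\ge f_b(a)+\epsilon\quad\text{for all distinct }a,b\in A.$$

Set

$$\dim(\epsilon)=s(\epsilon)+\log\mathrm{cstar}(\epsilon).$$

As with the VC dimension, any lower bound on $\dim(\epsilon)$ is certified by finitely many functions evaluated at finitely many points.

**Theorem 10.** For every $\epsilon\in(0,1]$,

$$c\,\dim(C\epsilon)\le H(\epsilon)\le C\big(\dim(c\epsilon)/\epsilon\big)^7.$$

Moreover, $\bar R_T=o(T)$ if and only if $\dim(\epsilon)$ is finite for every $\epsilon>0$.

Theorem 10 is proved in Appendix C. We have not optimized the exponent.

## 6 Conclusion and Remarks

The value of offline data under a drift constraint is governed by how many arms can separately improve, and by the sample level $\tau_*$. Up to logarithms and an additive $\sqrt T$, these quantities determine the minimax regret for convex constraints. For general constraints they determine it up to a factor $\sqrt s$, which cannot be improved.

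Three limitations remain. The lower bounds use unrestricted offline means. If those means lie in a known small range, a poor but informative arm may be worth pulling, and the regret can be smaller. Next, PROBE-UCB needs to optimize over $\mathcal C$, which may be computationally hard. Finally, it relies on pulling the same arm repeatedly, so a contextual version would need a different argument.

## References

[1] N. Brukhim, A. Pacchiano, M. Dudík, R. Schapire. On the hardness of bandit learning. COLT, 2025.

[2] T. Cai, M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 2011.

[3] K. Chandak, V. Tkachuk, X. Tan, C. Szepesvári. Gaussian-width bounds for offline-to-online linear bandits. arXiv:2610.12990.

[4] F. Chen, D. Foster, Y. Han, J. Qian, A. Rakhlin, Y. Xu. Assouad, Fano, and Le Cam with interaction. NeurIPS, 2024.

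[5] W. C. Cheung, L. Lyu. Online bandits with (biased) offline data: Adaptive learning under distribution mismatch. arXiv:2405.02594.

[6] K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 1995.

[7] S. Du, J. Lee, G. Mahajan, R. Wang. Agnostic Q-learning with function approximation in deterministic systems. NeurIPS, 2020.

[8] K. Fan. Minimax theorems. *Proceedings of the National Academy of Sciences*, 1953.

[9] D. Foster, S. Kakade, J. Qian, A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487.

[10] D. Foster, A. Rakhlin, A. Sekhari, K. Sridharan. On the complexity of adversarial decision making. NeurIPS, 2022.

[11] D. Foster, A. Rakhlin, D. Simchi-Levi, Y. Xu. Instance-dependent complexity of contextual bandits and reinforcement learning: A disagreement-based perspective. COLT, 2021.

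[12] Z. Han, R. Lin, Z. Ding, J. Zhang. Direction-aware offline-to-online learning in linear contextual bandits. arXiv:2604.24016.

[13] S. Hanneke, K. Wang. A complete characterization of learnability for stochastic noisy bandits. ALT, 2025.

[14] S. Hanneke, K. Wang. A complete characterization of learnability for adversarial noisy bandits. arXiv:2605.09200.

[15] S. Hanneke, L. Yang. Minimax analysis of active learning. *JMLR*, 2015.

[16] S. Hanneke, L. Yang. Bandit learnability can be undecidable. COLT, 2023.

[17] T. Lattimore, C. Szepesvári. An information-theoretic approach to minimax regret in partial monitoring. COLT, 2019.

[18] B. Li, Y. Fu, W. Chen, F. Kong. Sample-mean anchored Thompson sampling for offline-to-online learning with distribution shift. arXiv:2605.10289.

[19] G. Li, P. Kamath, D. Foster, N. Srebro. Understanding the eluder dimension. NeurIPS, 2022.

[20] A. Prevost, T. Mathieu, W. Radji, O.-A. Maillard. Transfer learning in bandits from unknown adaptive policies. arXiv:2610.21582.

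[21] D. Russo, B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. NeurIPS, 2013.

[22] D. Russo, B. Van Roy. An information-theoretic analysis of Thompson sampling. *JMLR*, 2016.

[23] S. Vijayan, A. Suggala, K. Shanmugam, S. Pal. Regret minimization in linear bandits with offline data via extended D-optimal exploration. *TMLR*, 2026.

## Appendix A: Proof for Theorem 8

### A.1 Common Set-up

Put $\delta=\sqrt{K/(8T)}$ and $\theta_*=\delta/\sqrt d$. Both drift sets have the form

$$\mathcal D=\big\{\theta(x+\sqrt d\,e_a):\ 0\le\theta\le\theta_*,\ a\in\mathcal A,\ x\in W_a\big\}.$$

We call $x\in W_a$ a *word* with *label* $a$. Its entries will have absolute value at most $\sqrt d$, so $\mathcal D\subseteq[-1,1]^K$. The words will differ enough to prevent large stars, while revealing almost nothing about their labels through noise.

**Lemma 11.** Let $K\ge16$, and fix a policy. Suppose that each arm $a$ has a prior on instances in which it beats every other arm by at least $\delta/2$. Lower the online mean of $a$ by $\delta$ in these instances, and let $Q^a$ be the resulting mixture law of all the data. If all the laws $Q^a$ are within total variation $1/K$ of a common law $Q$, then the policy has regret at least $\delta T/8$ on one of the original instances.

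*Proof.* Let $N(a)$ count the pulls of $a$ over the horizon. Some $a$ has $\mathbb E_QN(a)\le T/K$. Hence one of its lowered instances has $\mathbb EN(a)\le2T/K$.

The KL divergence from this instance to its original is at most $(2T/K)\delta^2/2=1/8$. In the original instance, $N(a)\le T/2$ therefore has probability at least $1-4/K-1/4\ge1/2$. ∎

We also use the Hermite expansion

$$e^{yw-y^2/2}=\sum_{j\ge0}\frac{y^jH_j(w)}{j!}.\tag{6}$$

For standard normal $w$, the terms are orthogonal and have second moments $y^{2j}/j!$. Suppose $y^2\le k/8$. For $j>k$ we have $y^{2j}/j!\le(ey^2/j)^j\le2^{-j}$. So the sum of the terms with $j>k$ has $L_2$ norm at most $2^{-k/2}$.

### A.2 Part (a)

Let each $W_a$ consist of $K^{3d}$ independent uniform vectors in $\{-1,1\}^K$. There are $M=K^{3d+1}$ words in total. Put $n=\lceil32\log M\rceil$ and $r=\lceil32\log K\rceil$. Consider two properties.

1. For every $a$ and every nonempty set $S$ of at most $d$ arms, the average of $\prod_{b\in S}x(b)$ over $W_a$ has absolute value at most $K^{-d}$.
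2. For every set $A$ of $n$ arms and every word $x_0$, fewer than $r$ other words disagree with $x_0$ on at most $n/4$ arms of $A$.

By Hoeffding's inequality, the first fails with probability at most $2K^{d+1}e^{-K^d/2}$. The second fails with probability at most $K^nM^{r+1}e^{-rn/8}\le e^{-rn/32}$. Fix words that satisfy both.

**There is no star of size $n$.** Suppose that $A$ is an $\epsilon$-star of this size. Let its centre use $(\theta_0,x_0)$, and let $f_a$ use $(\theta_a,x_a)$.

For a given $a$, call an arm *plain* if it is the label of neither $x_a$ nor $x_0$. At a plain arm, $|h_a|$ equals $\theta_a+\theta_0$ if the two words disagree, and $|\theta_a-\theta_0|$ if they agree.

We have $\epsilon\le2\sqrt d(\theta_a+\theta_0)$. By (3), the two words disagree on at most $16d+2\le n/4$ arms of $A$. Property 2 then shows that at most $r$ different words occur as $x_a$.

Now suppose that $a$ itself is plain. The words cannot agree at $a$, since then $|h_a|\ge\epsilon$ at $n-2>4$ arms. So they disagree at $a$, and $\theta_a+\theta_0\ge\epsilon$. By (3), they disagree at no more than four plain arms of $A$.

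Thus each word serves at most six arms of $A$. This gives $n\le6r$, which is false for large $d$. Hence $\mathrm{star}(\epsilon)<n\le Cd\log d$.

**The regret is large.** Take $\mu^{\rm off}=0$ and $\theta=\theta_*$, with $x$ uniform in $W_a$. Arm $a$ leads by at least $\delta-2\theta_*\ge\delta/2$. The lowered instance has means $\theta_*x$.

Let $Q_0$ be the law of the data when all means are zero, and let $R_t$ be the reward in round $t$. The likelihood ratio of the lowered instance with respect to $Q_0$ is (6), with

$$y^2=T\theta_*^2=d/8,\qquad w=T^{-1/2}\sum_tx(A_t)R_t.$$

Under $Q_0$, the variable $w$ is standard normal for every $x$ and every adaptive policy.

Let $P(x)$ be the sum of the terms of (6) with $j\le d$. For a fixed trajectory, it is a polynomial of degree at most $d$ in $x$. Its multilinear form has at most $K^d$ nonconstant monomials. By Property 1, Cauchy–Schwarz and Parseval's identity,

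$$\big|\mathbb E_{x\in W_a}P(x)-\mathbb E_{x\in\{-1,1\}^K}P(x)\big|\le K^{-d/2}\big(\mathbb E_{x\in\{-1,1\}^K}P(x)^2\big)^{1/2}.$$

Also $\mathbb E_{Q_0}P(x)^2\le e^{d/8}$ for every $x$. Let $Q$ be the mixture over all $x\in\{-1,1\}^K$. The $L_1$ distance between $Q^a$ and $Q$ is at most

$$K^{-d/2}e^{d/16}+2\cdot2^{-d/2}\le1/K.$$

Lemma 11 gives $R^*\ge c\sqrt{KT}=c\,d\sqrt T$. ∎

### A.3 Part (b)

Let $k=\lceil4\log_2K\rceil$, so that $k+1\le\sqrt d$ for large $d$. Draw independent uniform vectors $v_a\in\{0,1\}^K$, and set

$$W_a=\big\{x\in\{0,\dots,k+1\}^K:\ x\equiv v_a\pmod2\big\}.$$

Take $\epsilon=2(k+1)\theta_*$ and $n=260d$.

**With positive probability, there is no $\epsilon$-star of size $n$.** Suppose that $A$ is one. All drifts are nonnegative, so $f_a(a)\ge\epsilon$. Hence $f_a$ has label $a$. Write $f_a=\theta_a(x_a+\sqrt d\,e_a)$. Then $\epsilon\le2\sqrt d\,\theta_a$.

Round each entry of $f_0/\theta_a$ to the nearest element of $\{0,\dots,k+1\}$. At any $b\ne a$ where the result differs from $x_a(b)$, we have $|h_a(b)|\ge\theta_a/2$. By (3), the rounded vector differs from $v_a$ in parity on at most $64d+1\le n/4$ arms of $A$.

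Fix $A$. Up to scaling, there are at most $(n+1)(k+2)^n$ possible restrictions of $f_0$ to $A$, whatever the vectors $v_a$ are. Each rounded entry is monotone in the scale. So each restriction yields at most $n(k+2)$ rounded vectors. Since the $v_a$ are independent, the probability that a star exists is at most

$$K^n(n+1)(k+2)^n\big(n(k+2)e^{-n/8}\big)^n<1$$

for large $d$. Fix vectors $v_a$ for which none exists.

**The regret is large.** Give every arm

$$T_S=\Big\lfloor\frac{k}{8\theta_*^2(k+1)^2}\Big\rfloor\ge1$$

offline samples. Then $\tau_*=T_S+T/K=\Theta(T/(d^2\log d))$.

For label $a$, draw the entries $x(b)$ independently from $\mathrm{Bin}(k+1,1/2)$, conditioned to have parity $v_a(b)$. Put $\mu^{\rm off}=-\theta_*x$ and $\mu^{\rm on}=\delta e_a$. The drift lies in $\mathcal D$. After lowering, all online means are zero.

Both conditioned binomial laws have the same first $k$ moments as the unconditioned law. This is because $\sum_i(-1)^i\binom{k+1}{i}i^j=0$ for $j\le k$.

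The likelihood ratio of the offline samples of arm $b$, relative to mean zero, is (6) with $y=-\sqrt{T_S}\,\theta_*x(b)$. Here $y^2\le k/8$. So conditioning on parity changes the mixture law of these samples by at most $2^{-k/2}$ in total variation.

Over all arms, the change is at most $K2^{-k/2}\le1/K$. Lemma 11, with $Q$ the unconditioned mixture, gives $R^*\ge c\sqrt{KT}=c\,d^{3/2}\sqrt T$. ∎

## Appendix B: Proof for Theorem 9

### B.1 Key Lemmas

For nonnegative weights $p$ on the arms, write $\|h\|_p^2=\sum_bp(b)h(b)^2$.

**Lemma 12.** Let $f_0\in\mathcal D$ and $u,\eta>0$. Suppose that every $a\in B$ has some $f_a\in\mathcal D$ with $f_a(a)-f_0(a)\ge u$ and $\|f_a-f_0\|_p\le\eta$. Then $p(B)\,u^2\le4\eta^2\,\mathrm{star}(u)$.

*Proof.* Let $B_k=\{a\in B:2^ku^2\le h_a(a)^2<2^{k+1}u^2\}$. Some $k\ge0$ has $p(B_k)\ge2^{-k-1}p(B)$. Put $x=2^{k/2}u$.

Select each $a\in B_k$ independently with probability $p(a)x^2/\eta^2$. This is at most one, since $p(a)h_a(a)^2\le\eta^2$.

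For each $a$, the sum of $h_a(b)^2$ over selected $b\ne a$ has mean at most $x^2$. So it is at most $2x^2$ with probability at least $1/2$, independently of whether $a$ is selected. The selected arms with this property form an $x$-star. Its expected size is at least $p(B)u^2/(4\eta^2)$. ∎

Let $N_t(a)$ count the pulls of $a$ before round $t$, and put $n_t(a)=N_t(a)+T_S(a)$. The next lemma is a version of an estimate in [5] that does not require $K\le T$.

**Lemma 13.** Every sequence of pulls satisfies $\sum_tn_t(A_t)^{-1/2}\le5T/\sqrt{\tau_*}$.

*Proof.* A round with $n_t(A_t)>\tau_*-1$ has $n_t(A_t)\ge\tau_*/2$. These rounds contribute at most $\sqrt2\,T/\sqrt{\tau_*}$.

In the other rounds, the pulls of $a$ use distinct integers $n$ in $[T_S(a),M]$, where $M=\lfloor\tau_*\rfloor-1$. If there is such a round, then $M\ge\tau_*/3$. The interval contains at most $(\tau_*-T_S(a))_+$ integers, and the average of $n^{-1/2}$ over it is at most $2/\sqrt M$. By (2), these rounds contribute at most $2\sqrt3\,T/\sqrt{\tau_*}$. ∎

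### B.2 Proof of the Theorem

We may assume $\epsilon\ge1/T$.

**Reduction to priors.** Represent a policy by the probabilities of its action sequences, as functions of the observations. These functions form a convex, weak-* compact subset of $L^\infty$. The regret on each instance is affine and continuous on this set.

Fan's minimax theorem [8] permits exchanging a minimum over a compact convex set with a supremum over a convex set, when the payoff is affine in both arguments and continuous in the first. So it suffices to bound the Bayes regret under each finitely supported prior.

**The policy for a given prior.** Keep $\lfloor T_S(a)/2\rfloor$ offline samples of each arm unopened. Let $\hat X(a)$ now denote the average of the others. Let $F_t$ be the set of arms that still have an unopened sample in round $t$.

When $b\in F_t$ is pulled, open one of its samples. The reward minus this sample is a fresh observation $Y\sim\mathcal N(f(b),2)$.

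Let $z=(a_z,j)$ record the best arm and a convex piece of $\mathcal D$ that contains $f$, with ties broken by a fixed rule. In round $t$, draw $A_t$ from the posterior law $p_t$ of $a_z$, given $\hat X$, the online history and the opened samples.

Let $f_z$ be the posterior mean of $f$ given also $z$. By convexity, $f_z\in\mathcal D$. Let $z'$ be an independent posterior copy of $z$, and put

$$D_t=\mathbb E_t\big[(f_z-f_{z'})(a_z)\,\mathbf 1\{a_z\in F_t\}\big].$$

**Regret decomposition.** Let $c_t(a)$ equal $\hat X(a)$ if $a\in F_t$ or $N_t(a)=0$. Otherwise let it be the online average of $a$. In every case, this average uses at least $n_t(a)/4$ samples. Define $Z$ as in Section 4.2, using the new $\hat X$. Then

$$\big|\mu(a)-c_t(a)-f(a)\mathbf 1\{a\in F_t\}\big|\le C\sqrt{L/n_t(a)}+(Z-\sqrt{8L})_+.$$

In the case $a\notin F_t$ and $N_t(a)=0$, this uses $n_t(a)=1$ and $|f(a)|\le1$. The last term has expectation at most $1/T$.

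Since $a_z$ and $A_t$ have the same posterior law, the terms $c_t$ cancel in the expected regret. By Lemma 13, the Bayes regret is at most

$$\sum_t\mathbb ED_t+CT\sqrt{L/\tau_*}+2.\tag{7}$$

**Bounding $D_t$.** Let $p$ be the restriction of $p_t$ to $F_t$. For fixed $z'$, put $\eta(z')^2=\mathbb E_z\|f_z-f_{z'}\|_p^2$. For $u\ge\epsilon$, let $q$ be the probability that $a_z\in F_t$ and $(f_z-f_{z'})(a_z)\ge u$.

Suppose $q>0$. By Markov's inequality, a part of this event with probability at least $q/2$ has $\|f_z-f_{z'}\|_p^2\le2\eta(z')^2/q$. The corresponding arms have $p$-weight at least $q/2$. Lemma 12 gives

$$q\le4\eta(z')\sqrt{\mathrm{star}(\epsilon)}\,/\,u.$$

Integrating over $\epsilon\le u\le2$ and averaging over $z'$ yields

$$D_t\le\epsilon+CL\sqrt{\mathrm{star}(\epsilon)\,\mathbb E_t\eta(z')^2}.$$

Let $I_t$ be the information about $z$ gained in round $t$. Under the posterior, $Y$ is sub-Gaussian with variance proxy $3$, since $|f(b)|\le1$. By the variational formula for KL divergence, any law whose mean differs from that of $Y$ by $v$ has divergence at least $v^2/6$ from it. Consequently,

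$$I_t\ge\tfrac16\,\mathbb E_t\|f_z-\mathbb E_tf\|_p^2=\tfrac1{12}\,\mathbb E_t\eta(z')^2.$$

The chain rule gives $\sum_t\mathbb EI_t\le\log(KJ)$. Cauchy–Schwarz and (7) finish the proof. ∎

## Appendix C: Proof for Theorem 10

**Lower bound.** Suppose $\bar R_T\le\epsilon T$. Theorem 1 gives $\mathrm{star}(33\epsilon)\le\max\{256,1024\epsilon^2T\}$.

Next, take a coarse star $A$ at scale $5\epsilon$. Restrict the problem to $A$, and put $\mu^{\rm off}(a)=-f_a(a)$. Under $f_b$, arm $b$ has mean zero and every other arm has mean at most $-5\epsilon$. The KL divergence between any two of these instances is at most $2T$.

Suppose $\log|A|\ge6T$. By Fano's inequality, there is some $b$ under which the most pulled arm differs from $b$ with probability at least $1/2$. The regret is then at least $5\epsilon T/4$, a contradiction. Hence $\dim(33\epsilon)\le CT$.

**Upper bound.** Let $k=\mathrm{cstar}(\epsilon)$ be finite. Fix finitely many arms, with offline means $g$. Discard the arms with $g(a)<\max g-2$. They are never optimal, and all remaining gaps are at most $4$.

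The optimal values $m_f=\max_a(g+f)(a)$ lie in an interval of length $2$. Split $\mathcal D$ into at most $\lceil2/\epsilon\rceil$ groups, within each of which these values differ by at most $\epsilon$. Call an arm $a$ *good* for $f$ if $(g+f)(a)>m_f-2\epsilon$.

We claim that each group has a distribution on arms that gives mass at least $1/(4k)$ to the good arms of each of its members. Suppose not. There are finitely many possible sets of good arms, so linear programming duality applies. It gives a distribution on the group under which each fixed arm is good with probability less than $1/(4k)$.

Draw $f_1,\dots,f_{2k}$ independently from this distribution, with best arms $a_1,\dots,a_{2k}$. The expected number of ordered pairs $i\ne j$ with $a_i$ good for $f_j$ is less than $k$. Fix an outcome with fewer than $k$ such pairs, and delete one index from each pair. More than $k$ indices remain, and their arms are distinct. Any two of them satisfy

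$$(g+f_j)(a_i)\le m_{f_j}-2\epsilon\le(g+f_i)(a_i)-\epsilon.$$

They form a coarse star of size greater than $k$. This contradiction proves the claim.

Sample $\lceil4k\log T\rceil$ arms from the distribution of each group. With probability at least $1-1/T$, the sample contains a good arm for the true drift. Applying Corollary 4 to the sampled arms gives

$$\bar R_T\le C\epsilon T+C\,s(\epsilon)\sqrt T\,\log^2(kT/\epsilon).\tag{8}$$

Both $s(\epsilon)$ and $\log k$ are at most $\dim(\epsilon)$. So the second term of (8) is at most $\epsilon T$ for every $T\ge C(\dim(\epsilon)/\epsilon)^7$. Rescaling $\epsilon$ by a constant proves the upper bound on $H$. Together with the lower bound, (8) also proves the statement about sublinear regret. ∎
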